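# THE EXACT ZONE AND ACCURACY OF THE NORMAL APPROXIMATION IN ESTIMATING A WEIGHTED INTEGRAL OF A SQUARED DENSITY

Claude

*Autonomous unpublished manuscript*

## Summary

Let $M=\int\gamma f^2$, where $\gamma$ is bounded and $f$ is a bounded density on $\mathbb R^d$ in a Sobolev ball of order $s>d/4$. Suppose that the observations are independent and the efficient variance is bounded away from zero. We show that the tails of a kernel estimate of $M$ are asymptotically equal to those of the efficient normal law up to $o(n^\zeta)$ standard deviations, where $\zeta=\min\{1/6,(4s-d)/(8s+2d)\}$.

Now let $f_0$ be an interior density of the class. Suppose that $\gamma$ and $f_0$ are continuous and that $\gamma f_0$ is a nonzero element of the Sobolev space. Then no estimate has a wider zone uniformly near $f_0$; for $s>d/2$ this requires a nonzero skewness coefficient. Under the same local conditions we find the leading term, with its constant, of the minimax relative error in every narrower zone, and also of the minimax Kolmogorov distance.

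*AMS subject classification:* Primary 62G05, 62G20; Secondary 60F10.

*Key words and phrases:* Quadratic functional, location and scale parameters, kernel methods, Cramér-type deviations, second-order efficiency, exact minimax constants.

## 1. Introduction and estimation

Suppose that a density on the line has the form $f(z)=\tau^{-1}g((z-\mu)/\tau)$ with $g$ known. The integrals $I=\int f^2$ and $J=\int zf^2$ satisfy

$$\tau I=\int g^2,\qquad J-\mu I=\int zg^2, \tag{1}$$

so they determine the location $\mu$ and the scale $\tau$. This led Ahmad [1] to study

$$M(f)=\int\gamma f^2,\qquad \sigma^2(f)=\int\gamma^2f^3-M(f)^2 .$$

His main result, Theorem 2.3 of [1], is the asymptotic normality of a kernel estimate of $M$ when $f$ has a bounded derivative of order at least two. The limiting variance, printed there as $2\sigma^2$, should be $4\sigma^2$, because the two linear terms in the proof are asymptotically equal. He also proposes normal confidence limits and announces a rate of convergence without proof.

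The limit theorem is now well understood. Bickel and Ritov [3] found the smoothness threshold $1/4$ and showed that $4\sigma^2$ is the efficient variance when $\gamma=1$. Laurent [14] treated weights and several dimensions, Birgé and Massart [4] gave general lower bounds, and Giné and Nickl [11] proved efficiency of the simple estimate of Hall and Marron [12].

There are also refinements for particular estimates. Krishnamurthy et al. [13] gave a Berry–Esseen bound for a related two-sample functional. Cattaneo et al. [7] obtained Edgeworth expansions, with absolute error, for U-statistics whose kernels vary with $n$. Butucea and Meziani [6] computed second-order terms of the quadratic risk in a Gaussian model.

Small error probabilities call for an approximation with small *relative* error. For sums of bounded variables this holds up to $o(n^{1/6})$ standard deviations (Cramér [8]); see [5] for U-statistics with a fixed kernel. We ask how far, and how accurately, it can hold for the best of all estimates of $M$. We know of no earlier determination of this zone or of the constants in Section 3.

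Let $X_1,\dots,X_n$ be independent with density $f$ on $\mathbb R^d$. Throughout, $\gamma$ is bounded and measurable, $s>d/4$, and

$$\mathcal F=\{\text{densities } f:\ f\le B,\ |f|_s^2\le L\},\qquad |f|_s^2=(2\pi)^{-d}\int|\omega|^{2s}|\widehat f(\omega)|^2d\omega ,$$

where $\widehat f$ is the Fourier transform. Write $\phi,\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$. For an estimate $T$ put $Z=\sqrt n\,(T-M(f))/(2\sigma(f))$ and

$$\Delta_a(T,f)=\sup_{0\le x\le a}\max\left\{\left|\frac{P_f(Z>x)}{\bar\Phi(x)}-1\right|,\ \left|\frac{P_f(Z\le -x)}{\bar\Phi(x)}-1\right|\right\}.$$

The critical exponent for $a$ is

$$\zeta=\min\left\{\frac16,\ \frac{4s-d}{8s+2d}\right\}.$$

It equals Cramér's exponent exactly when $s\ge d/2$.

To define the estimates, take a measurable partition $E_0,\dots,E_l$ of $\mathbb R^d$ and bounded, integrable, even kernels $k_j$ with $|1-\widehat k_j(\omega)|\le C|\omega|^s$. One kernel suffices in Section 2. For a bandwidth $h$, let $K(z,z')=h^{-d}k_j((z-z')/h)$ when $z\in E_j$, and set

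$$\begin{aligned}H(z,z')&=\gamma(z)K(z,z')+\gamma(z')K(z',z)-\int\gamma(y)K(y,z)K(y,z')\,dy,\\ \hat M&=\binom n2^{-1}\sum_{i<j}H(X_i,X_j).\end{aligned} \tag{2}$$

With one kernel this is $2\hat M_1-\tilde M_1$ in the notation of [1], with the diagonal terms deleted; compare [3] and [12]. Regard $K$ and $H$ as integral operators and put $R=\mathrm{Id}-K$. Then

$$H=\gamma-R^*\gamma R,\qquad \mathrm E\hat M-M(f)=-\int\gamma(Rf)^2. \tag{3}$$

Section 2 establishes the normal approximation for $\hat M$. Section 3 gives the minimax errors and the exact zone. Section 4 returns to location and scale.

Below, $C$ and $c$ are positive constants that do not depend on $n$, and the index $n$ is usually suppressed. Statements proved for arbitrary sequences $x_n$ and $f_n$ are used in their equivalent uniform form.

## 2. Large-sample theory of $\hat M$

We use two published results.

(a) Martingale differences satisfy $\|\sum d_i\|_r^2\le(r-1)\sum\|d_i\|_r^2$ for $r\ge2$ (Rio [17]).

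(b) Let $g$ be the indicator of a bounded interval and let $u_1>0$. There are continuous integrable functions $g_-\le g\le g_+$ with $\|g_\pm-g\|_1\le2\pi/u_1$ whose Fourier transforms vanish outside $[-u_1,u_1]$. These are Selberg's functions; see Vaaler [19]. Integration over level sets gives the same statement for $g(y)=e^{-t(y-x)}1\{y>x\}$ with $t>0$, and also with $\ge$ in place of $>$.

In the next two results the common law of the $X_i$ and the function $\ell$ may depend on $n$. We assume $\mathrm E\ell(X_1)=0$, $\mathrm E\ell^2(X_1)=1$ and $|\ell|\le C$, and put $S=n^{-1/2}\sum\ell(X_i)$. If $Y$ is a function of the sample, let $Y_k$ be the part of degree $k$ in its Hoeffding decomposition, and put $\|Y\|_*^2=\sum_k4^k\,\mathrm E|Y_k|^2$.

LEMMA 2.1. *Let $\theta$ be real and $\delta=1-|\mathrm Ee^{i\theta\ell(X_1)}|^2$. For square integrable functions $Y,Y'$ of $X_1,\dots,X_m$,*

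$$\Big|\mathrm E\Big[YY'\exp\Big(i\theta\sum_{j\le m}\ell(X_j)\Big)\Big]\Big|\le e^{-m\delta/12}\|Y\|_*\|Y'\|_*. \tag{4}$$

*For a real function $Y$ of the sample and an interval $\mathcal A$ of length $|\mathcal A|\ge n^{-1/2}$,*

$$\mathrm E[Y^2;\,S\in\mathcal A]\le C|\mathcal A|\,\|Y\|_*^2. \tag{5}$$

PROOF. On functions of one observation let $\mathcal Tg=(g+\mathrm Eg)/2$. Then $Y=\mathcal T^{\otimes m}\tilde Y$ with $\|\tilde Y\|_2=\|Y\|_*$. Split $L^2$ into constants and centred functions. The diagonal blocks of $\mathcal Te^{i\theta\ell}\mathcal T$ have norms at most $\sqrt{1-\delta}$ and $1/4$, and the other two blocks have norm $\sqrt\delta/2$. For $x^2+y^2=1$,

$$\sqrt{1-\delta}\,x^2+\sqrt\delta\,|xy|+\tfrac14y^2\le(1-\tfrac\delta2+\tfrac{3\delta}8)x^2+(\tfrac23+\tfrac14)y^2\le1-\tfrac\delta{12}.$$

The operator therefore has norm at most $1-\delta/12$, and taking tensor powers gives (4).

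For $\theta=u/\sqrt n$ and $|u|\le c\sqrt n$ we have $n\delta\ge cu^2$. Majorize $1_{\mathcal A}$ by (b) with $u_1=c\sqrt n$. Since $|\widehat g_+|\le C|\mathcal A|$, Fourier inversion and (4) give (5). QED

Now let $q$ be a symmetric kernel such that, for all $z$ and some $0\le\nu\le n^{-c}$,

$$\mathrm Eq(z,X_1)=0,\qquad \mathrm E|q(z,X_1)|\le C,\qquad |q|\le Cn\nu. \tag{6}$$

Put $Q=n^{-3/2}\sum_{i<j}q(X_i,X_j)$, $W=S+Q$, $V=\mathrm EQ^2$, and

$$\kappa_n=\mathrm E\ell^3(X_1)+3\,\mathrm E[\ell(X_1)\ell(X_2)q(X_1,X_2)].$$

Then $V\le C\nu$ and $|\kappa_n|\le C$. The terms of the next expansion are those of [7]; the point is the factor $\phi(x)$ in the remainder. The proof combines Cramér's change of measure with the device of separating the first $m$ observations, used for example in [2].

THEOREM 2.2. *Assume (6). Let $x=x_n$, $t=1+|x|$ and $v=\nu+t/\sqrt n$, and suppose that $t^2v\to0$. Then*

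$$P(W>x)=\bar\Phi(x)+\phi(x)\Big[\frac{Vx}2+\frac{\kappa_n(x^2-1)}{6\sqrt n}+o(tv)+O(n^{-1/2})\Big], \tag{7}$$

*and the same holds for $P(W\ge x)$. The term $O(n^{-1/2})$ may be omitted if $\ell(X_1)$ converges in distribution to a nonlattice law.*

PROOF. By considering $-W$ we may assume $x\ge0$. Put $\varepsilon=t^2v$ and fix $\alpha\in(0,1)$ such that $v\le n^{-\alpha}$ for large $n$. Let $\psi(w)=\mathrm Ee^{w\ell(X_1)/\sqrt n}$. Let $P_t$ be the product measure with density $e^{tS}/\psi(t)^n$, and note that $\psi(t)^n\sim e^{t^2/2}$.

*Moments.* Let $Q_m$ consist of the terms of $Q$ with $i\le m$, so that $Q_n=Q$. We claim that under both $P$ and $P_t$,

$$\|Q_m\|_r\le Cr\sqrt{vm/n},\qquad 2\le r\le1/v. \tag{8}$$

Write $q(z,z')=\tilde q(z,z')+\bar q(z)+\bar q(z')+q_0$ for the Hoeffding decomposition under the measure in question. By (6), $|\bar q|\le Ct/\sqrt n$ and $|q_0|\le Ct^2/n$. Both $|\tilde q|$ and the conditional second moment of $\tilde q$ are at most $Cnv$.

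The sums $d_i=\sum_{j>i}\tilde q(X_i,X_j)$ are martingale differences in reverse order. Bernstein's inequality, given $X_i$, yields $\|d_i\|_r\le C(n\sqrt{rv}+rnv)\le Cn\sqrt{rv}$. So (a) gives (8) for the part coming from $\tilde q$. The other two parts contribute at most $C\sqrt{rm/n}\;t/\sqrt n$ and $C(m/n)t^2/\sqrt n$. This proves (8).

By Markov's inequality, under either measure,

$$\Pr(|Q|>y\sqrt v)+\Pr(|Q-Q_m|>y\sqrt v)\le Ce^{-cy},\qquad 0\le y\le 1/v. \tag{9}$$

Put $\mathcal E(y)=\exp(t\min\{|y|,v^{-1/2}\})$. Since $t\sqrt v\to0$, the variables $\mathcal E(Q)$ and $\mathcal E(Q-Q_m)$ have bounded $P_t$-moments of each fixed order.

*Smoothing.* Take a smooth $\chi$ with $1_{[-1/2,1/2]}\le\chi\le1_{[-1,1]}$. By (9), inserting the factor $\chi(\sqrt vQ)$ changes $P(W>x)$ by at most $Ce^{-c/v}=o(v\phi(x))$. Define

$$\begin{aligned}\Gamma(dy)&=e^{ty-t^2/2}\,\mathrm E[\chi(\sqrt vQ);\,W\in dy],\\ \Gamma^*(dy)&=e^{ty-t^2/2}\phi(y)\Big[1+\frac{V(y^2-1)}2+\frac{\kappa_n(y^3-3y)}{6\sqrt n}\Big]dy.\end{aligned}$$

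Let $w=t+iu$ and $F(y)=\chi(\sqrt vy)e^{wy}$. The Fourier transforms of these measures are

$$\widehat\Gamma(u)=e^{-t^2/2}\psi(t)^n\,\mathrm E_t[F(Q)e^{iuS}],\qquad \widehat\Gamma^*(u)=e^{(w^2-t^2)/2}\Big[1+\frac{Vw^2}2+\frac{\kappa_nw^3}{6\sqrt n}\Big].$$

We have $|F^{(j)}|\le C_j|w|^j\mathcal E$ and $|\widehat\Gamma^*(u)|\le C(1+|u|)^3e^{-u^2/2}$. In particular $\Gamma^*$ has a bounded density. Apply (b) to $e^{-t(y-x)}1\{y>x\}$ with $u_1=c_1\sqrt n$. Since $|\widehat g_\pm|\le C/t$ and $e^{t^2/2-tx}\le C\phi(x)$, the remainder in the brackets of (7) is at most

$$o(v)+\frac C{c_1\sqrt n}+\frac Ct\int_{|u|\le u_1}|\widehat\Gamma-\widehat\Gamma^*|\,du. \tag{10}$$

For small $c_1$ we have $1-|\mathrm E_te^{iu\ell(X_1)/\sqrt n}|^2\ge cu^2/n$ on $|u|\le u_1$. In the nonlattice case this holds for every fixed $c_1$, with $c$ depending on $c_1$. It remains to show that under this inequality the integral in (10) is $o(\varepsilon)$.

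*Large frequencies.* Let $1\le|u|\le u_1$ and $m=\lceil n|u|^{\alpha-2}\rceil$. Then

$$|w|^2vm/n\le C(\varepsilon|u|^{\alpha-2}+v|u|^\alpha)\le C|u|^{-\alpha}.$$

Let $Y=\sum_{j<k}F^{(j)}(Q-Q_m)Q_m^j/j!$. By (8) and Hölder's inequality, $\mathrm E_t|Y|^2\le C_k$ and $\mathrm E_t|F(Q)-Y|\le C_k|u|^{-\alpha k/2}$. As a function of $X_1,\dots,X_m$, the variable $Y$ has Hoeffding degree at most $2k$. Inequality (4), whose proof does not use the normalization of $\ell$, applies under $P_t$ given the other observations. It yields $|\mathrm E_tYe^{iuS}|\le C_k\exp(-c|u|^\alpha)$.

Taking $k$ large, we get $|\widehat\Gamma(u)|\le C|u|^{-22}$. Hence the range $|u|>\varepsilon^{-1/20}$ contributes $o(\varepsilon)$.

*Small frequencies.* Let $|u|\le\varepsilon^{-1/20}$. Replacing $F(Q)$ by $1+wQ+w^2Q^2/2$ changes $\widehat\Gamma$ by $O(|w|^3v^{3/2})$. Use (6) and the expansion $e^{w\ell/\sqrt n}/\psi(w)=1+w\ell/\sqrt n+O(|w|^2/n)$. This gives

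$$\begin{aligned}\psi(w)^{-n}\mathrm E[Qe^{wS}]&=\frac{w^2}{2\sqrt n}\mathrm E[\ell(X_1)\ell(X_2)q(X_1,X_2)]+O(|w|^3/n),\\ \psi(w)^{-n}\mathrm E[Q^2e^{wS}]&=V\{1+O(|w|/\sqrt n)\}+O(|w|^2/n)+O(|w|^4/n).\end{aligned}$$

The last three terms come from pairs of indices that coincide, share one index, or are disjoint. Also $n\log\psi(w)=w^2/2+w^3\mathrm E\ell^3(X_1)/(6\sqrt n)+O(|w|^4/n)$.

Since $|w|\le2t\varepsilon^{-1/20}$ and $t^3/\sqrt n\le\varepsilon$, multiplying out gives $\widehat\Gamma-\widehat\Gamma^*=O(\varepsilon^{6/5})$. This range also contributes $o(\varepsilon)$. QED

THEOREM 2.3. *Let $\sigma_*>0$, $nh^d\ge n^c$ for some $c>0$, and $a=a_n\ge1$. Suppose that*

$$\varepsilon=a\sqrt n\,h^{2s}+\frac{a^2}{nh^d}+\frac{a^3}{\sqrt n}\to0 .$$

*Then $\Delta_a(\hat M,f)=O(\varepsilon)$ uniformly over $f\in\mathcal F$ with $\sigma(f)\ge\sigma_*$. In particular, for $h=n^{-2/(4s+d)}$ we have $\Delta_a(\hat M,f)\to0$ uniformly over this class whenever $a=o(n^\zeta)$.*

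PROOF. The operator $R$ is bounded on $L^2$ uniformly in $h$, and $\|Rf\|_2\le Ch^s$. Moreover $|H|\le Ch^{-d}$ and $\int|H(z,z')|dz'\le C$. By (3), the bias of $\hat M$ is $O(h^{2s})$, and $\tilde\sigma^2=\mathrm{Var}\,Hf(X_1)$ equals $\sigma^2(f)+O(h^s)$. Hoeffding's decomposition gives $\sqrt n(\hat M-\mathrm E\hat M)/(2\tilde\sigma)=W$ with

$$\ell=\frac{Hf-\mathrm E\hat M}{\tilde\sigma},\qquad q(z,z')=\frac{n\{H(z,z')-Hf(z)-Hf(z')+\mathrm E\hat M\}}{(n-1)\tilde\sigma}. \tag{11}$$

Condition (6) holds with $\nu=1/(nh^d)$.

We have $a^2h^s\le\varepsilon$, since $a^2h^s$ is the geometric mean of the first and last terms of $\varepsilon$. So for $|x|\le a$, the event $Z>x$ is the event $W>x'$ with $x'=x+O(\varepsilon/a)$. Theorem 2.2 gives $P_f(Z>x)-\bar\Phi(x)=\phi(x)O(\varepsilon/a)$. The first assertion follows from the inequality

$$x\le\phi(x)/\bar\Phi(x)\le1+x,\qquad x\ge0. \tag{12}$$

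For the stated bandwidth, $\sqrt nh^{2s}=(nh^d)^{-1/2}=n^{-(4s-d)/(8s+2d)}$, which gives the second. QED

*Remark 2.1.* The last assertion remains true when $\sigma(f)$ in $Z$ is replaced by an estimate. Let $f_n^*=n^{-1}\sum K(\cdot,X_i)$. Let $g$ have a bounded second derivative, with $g(y)=y^3$ on $[0,B]$, and put

$$\hat\sigma^2=\max\Big\{n^{-1},\ \int\gamma^2g(f_n^*)-M(f_n^*)^2\Big\}.$$

Then the limits $\hat M\pm2x\hat\sigma/\sqrt n$ miss $M$ with probability $2\bar\Phi(x)(1+o(1))$ for $0\le x=o(n^\zeta)$.

PROOF. We may assume $a\ge\log n$. Put $v=1/(nh^d)+a/\sqrt n$. When $\|f_n^*-f\|_2$ is small,

$$\hat\sigma^2-\sigma^2(f)=\int(3\gamma^2f^2-4M(f)\gamma f)(f_n^*-Kf)+O(h^s+\|f_n^*-Kf\|_2^2).$$

By Hoeffding's inequality the integral is $O(a/\sqrt n)$ outside an event of probability $2e^{-a^2}$. Next, $\|f_n^*-Kf\|_2^2\le Cv+2|Q|/\sqrt n$, where $Q$ has a kernel satisfying (6). By (9), $|Q|\le Cv^{-1/2}$ outside an event of probability $Ce^{-c/v}$. Each of $v$, $h^s$ and $(nv)^{-1/2}$ is $o(a^{-2})$. Thus $\hat\sigma/\sigma(f)=1+o(a^{-2})$ outside an event of probability $o(\bar\Phi(a))$. Now apply Theorem 2.3 with $2a$ in place of $a$. QED

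## 3. Large-sample theory of arbitrary estimates

Fix $f_0\in\mathcal F$ satisfying the following condition.

**(C)** The functions $\gamma$ and $f_0$ are continuous, $\gamma f_0\not\equiv0$, $|\gamma f_0|_s<\infty$, $\sup f_0<B$, and $L_0=L-|f_0|_s^2>0$.

The continuous function $\gamma f_0$ takes a nonzero value and values arbitrarily close to zero. Hence the support of its law under $f_0$ contains an interval. This law is therefore nonlattice, and $\sigma(f_0)>0$.

In this section $M=M(f_0)$, $\sigma=\sigma(f_0)$, $\ell_0=(\gamma f_0-M)/\sigma$ and $\mu_3=\int\ell_0^3f_0$. Let $\gamma_\pm=\max(\pm\gamma,0)$, and let $\omega_d$ be the volume of the unit ball. Define

$$\beta=\frac d{2s},\qquad p=\frac{2s}{2s+d},\qquad\rho=\frac{4s-d}{4s+2d},\qquad\kappa=4\mu_3+\frac{3M}\sigma,$$

$$D_\pm=\frac{\omega_d\int\gamma_\pm^{2+\beta}f_0^2}{(2\pi)^d(1+\beta)(2+\beta)},\qquad A=(1+\beta)\Big(\frac{L_0}{2\beta\sigma}\Big)^{1-p}\frac{D_+^p+D_-^p}{(2\sigma^2)^p}>0,$$

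$$N_n(x,y)=\frac{A(x+y)^p}{n^\rho}+\frac{\kappa(x^2-y^2)}{6\sqrt n}.$$

Let $m=\bar\Phi/\phi$. Let $\mathcal U_n=\{f\in\mathcal F:\|f-f_0\|_2\le\varrho_n\}$, where $\varrho_n$ is any sequence with $n^{-1/4}\le\varrho_n\to0$. Infima are taken over all estimates, including randomized ones.

THEOREM 3.1. *Assume* (C).

(i) *If $1\le a=a_n=o(n^\zeta)$, then*

$$\inf_T\sup_{f\in\mathcal U_n}\Delta_a(T,f)=\sup_{0\le x,y\le a}\frac{N_n(x,y)}{m(x)+m(y)}+o\Big(\frac{a^{1+p}}{n^\rho}+\frac{a^3}{\sqrt n}\Big).$$

(ii) *For the Kolmogorov distance,*

$$\inf_T\sup_{f\in\mathcal U_n}\sup_x|P_f(Z\le x)-\Phi(x)|=\sup_{x,y\ge0}\frac{N_n(x,y)}{1/\phi(x)+1/\phi(y)}+o(n^{-\rho}+n^{-1/2}).$$

*Remark 3.1.* When one term of $N_n$ dominates, the suprema are elementary. The minimax error is then asymptotically equal to the following.

| Case | Minimax error |
|---|---|
| (i), $a\to\infty$, $a^3n^{-1/2}=o(a^{1+p}n^{-\rho})$ | $2^{p-1}A\,a^{1+p}n^{-\rho}$ |
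| (i), $a\to\infty$, $a^{1+p}n^{-\rho}=o(a^3n^{-1/2})$, $\kappa\ne0$ | $\lvert\kappa\rvert a^3/(24\sqrt n)$ |
| (ii), $s<d$ | $2^{p-1}(p/e)^{p/2}(2\pi)^{-1/2}A\,n^{-\rho}$ |
| (ii), $s>d$, $\kappa\neq0$ | $c_0\lvert\kappa\rvert/(3\sqrt{2\pi n})$ |

Here $c_0=\max_{u>0}u/(1+e^u)=0.278\ldots$.

*Remark 3.2.* Three ideas in the proof are borrowed. Weights of the form $(1-\lambda|\omega|^{2s})_+$ occur in Donoho and Nussbaum [9] and Ermakov [10]. Perturbations with random signs are used in [3] and [4]. The derivation of second-order bounds from the Neyman–Pearson lemma is the method of Pfanzagl [16].

PROOF OF THEOREM 3.1. In case (ii) put $a=1$. In both cases set

$$h=(an^{-3/2})^{1/(2s+d)},\qquad\nu=\frac1{nh^d},\qquad v=\nu+\frac a{\sqrt n},\qquad\varepsilon=a^2v.$$

Then $\varepsilon=a^{1+p}n^{-\rho}+a^3n^{-1/2}\to0$, $\nu\le n^{-\rho}$, and

$$\sqrt nh^{2s}=a\nu,\qquad n^2h^{4s+d}=a^2\nu,\qquad h^s\le v. \tag{13}$$

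Write $\Omega_\pm=\{\pm\gamma f_0>0\}$ and $\mathcal I[F]=(2\pi)^{-d}\iint F(z,\omega)\,dz\,d\omega$. Integration in $\omega$ gives

$$\mathcal I[f_0^2(\gamma_\pm-\lambda|\omega|^{2s})_+^2]=2D_\pm\lambda^{-\beta}. \tag{14}$$

For $\lambda_\pm>0$ let

$$\mathsf B=\frac{L_0(\lambda_++\lambda_-)}{2\sigma},\qquad \mathsf V=\frac{D_+\lambda_+^{-\beta}+D_-\lambda_-^{-\beta}}{2\sigma^2}.$$

If $D_\pm=0$, we set $\lambda_\pm=0$ and omit the corresponding terms. Differentiation shows that

$$\min_{\lambda_\pm}(\mathsf B+\mathsf Vu)=Au^p,\qquad u>0. \tag{15}$$

*Step 1. Reduction to a limiting problem.* Passing to subsequences, we may assume that $\nu/v\to\vartheta\in[0,1]$ and $a\to a_\infty\in[1,\infty]$.

In case (i) let $\mathcal J=(0,1]$. Put $m_*(\xi)=a_\infty m(a_\infty\xi)$ if $a_\infty<\infty$, and $m_*(\xi)=1/\xi$ otherwise. By (12), $1/(a\,m(a\xi))\to1/m_*(\xi)$ uniformly on $\mathcal J$. In case (ii) let $\mathcal J=(0,\infty)$ and $m_*=1/\phi$.

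Put $k=(1-\vartheta)\kappa/6$. The supremum on the right side of the theorem, divided by $\varepsilon$, tends to

$$\Psi=\sup_{\xi,\eta\in\mathcal J}\frac{N(\xi,\eta)}{m_*(\xi)+m_*(\eta)},\qquad N(\xi,\eta)=\vartheta A(\xi+\eta)^p+k(\xi^2-\eta^2).$$

We claim that $\lambda_\pm$ can be chosen so that

$$\vartheta\{\mathsf B+\mathsf V(\xi+\eta)\}+k(\xi^2-\eta^2)-\Psi\{m_*(\xi)+m_*(\eta)\}\le0\quad\text{on }\mathcal J^2. \tag{16}$$

This is clear if $\vartheta=0$. Otherwise $\Psi>0$, and we consider the nonpositive function $N-\Psi\{m_*(\xi)+m_*(\eta)\}$. It tends to $-\infty$ at infinity. At a zero coordinate it either tends to $-\infty$ or is strictly increasing in that coordinate. So it attains its maximum at some $(\xi_0,\eta_0)\in\mathcal J^2$.

Take the minimizer in (15) for $u=\xi_0+\eta_0$. The left side of (16) then has the same value and gradient at $(\xi_0,\eta_0)$ as the function just maximized. It is concave in $(\xi^2,\eta^2)$, because $y\mapsto m_*(\sqrt y)$ is convex; for $m$ this follows from $m(x)=\int_0^\infty e^{-xy-y^2/2}dy$. Hence it too is maximal at $(\xi_0,\eta_0)$, and (16) follows.

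*Step 2. The upper bound.* Fix these $\lambda_\pm$ and $\delta>0$. We take $\widehat k_j=1-r_j$, where $r_j$ is smooth and even, has values in $[0,1]$, vanishes near the origin, and equals one outside a ball.

First choose $r_0$ with $\|\gamma\|_\infty r_0^2\le\delta|\omega|^{2s}$. Next choose disjoint compact sets $E_1,\dots,E_l$, each inside $\Omega_+$ or $\Omega_-$, and let $E_0$ be the complement of their union. By inner regularity, both $\int_{E_0}\gamma^2f_0^2$ and the oscillation of $\gamma$ on each $E_j$, $j\ge1$, can be made arbitrarily small.

For such an $E_j\subset\Omega_\pm$ let $\bar\gamma_j=\max_{E_j}|\gamma|$. Choose $r_j$ with $\bar\gamma_jr_j^2\le\lambda_\pm|\omega|^{2s}$ and with $1-r_j^2$ close in $L^2$ to $(1-\lambda_\pm|\omega|^{2s}/\bar\gamma_j)_+$. Write $r(z,\omega)=r_j(\omega)$ on $E_j$. By (14), these choices can be made so that

$$\mathcal I[\gamma^2f_0^2(1-r^2)^2]\le4\sigma^2(\mathsf V+\delta). \tag{17}$$

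Let $f=f_n\in\mathcal U_n$. Then $f\to f_0$ in $L^2$, and hence in $L^1$ by Scheffé's lemma. The convergence also holds weakly in the Sobolev space, so $|f-f_0|_s^2\le L_0+o(1)$.

Consider the bias. Let $F$ have Fourier transform $|\omega|^s(\widehat f-\widehat f_0)$, and let $\mathcal M_j$ be the Fourier multiplier with symbol $r_j(h\omega)|h\omega|^{-s}$. On $E_j$ we have $R(f-f_0)=h^s\mathcal M_jF$. Also $\|Rf_0\|_2=o(h^s)$, because the $r_j$ vanish near zero.

Take disjoint open neighbourhoods $O_j$ of the $E_j$, $j\ge1$. The function $r_j(\omega)|\omega|^{-s}$ is continuous and vanishes at infinity. It is thus a uniform limit of Fourier transforms of smooth functions with compact support. Consequently $\|1_{E_j}\mathcal M_j1_{O_j^c}\|\to0$ as $h\to0$, and

$$\bar\gamma_j\|1_{E_j}\mathcal M_jF\|_2^2\le\lambda_\pm\|1_{O_j}F\|_2^2+o(1).$$

Summing over the sets of each sign, adding the contribution of $E_0$, and using (3), we obtain

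$$-(\lambda_++\delta)L_0-o(1)\le h^{-2s}(\mathrm E\hat M-M(f))\le(\lambda_-+\delta)L_0+o(1). \tag{18}$$

Next consider the terms in (11). Since $R\to0$ strongly and $\gamma f^2\to\gamma f_0^2$ in $L^2$,

$$\tilde\sigma^2-\sigma^2(f)=-2\int\gamma\,R(\gamma f^2)\,Rf+O(h^{2s})=o(h^s)=o(v).$$

The variable $\ell(X_1)$ converges in distribution to the law of $\ell_0$ under $f_0$, and $\ell f\to\ell_0f_0$ in $L^2$. By (3),

$$\kappa_n\to\mu_3+\frac3\sigma\int\gamma\ell_0^2f_0^2=\mu_3+\frac3\sigma(M+\sigma\mu_3)=\kappa.$$

For fixed $z'$, the function $h^dH(z,z+hz')$ converges locally in measure to $\gamma(z)(2k_j-k_j*k_j)(z')$ on $E_j$, by continuity of translations. It is bounded by $C(1+|z'|)^{-d-1}$. By dominated convergence and Plancherel's theorem, $h^d\mathrm EH^2(X_1,X_2)$ tends to the left side of (17). Therefore $0\le V/2\le\nu(\mathsf V+\delta+o(1))$.

Put $b_0=\sup_{\eta\in\mathcal J}\{\vartheta\mathsf V\eta-k\eta^2-\Psi m_*(\eta)\}$, which is finite by (16). By (13) and (18), we can add to $\hat M$ a constant not depending on $f$ so that the resulting estimate $T$ satisfies

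$$b_0-o(1)\le b:=\frac{\mathrm EZ-\kappa/(6\sqrt n)}{av}\le b_0+\vartheta\mathsf B+C\delta+o(1).$$

Here $C$ does not depend on $\delta$. Apply Theorem 2.2 at the levels $\pm x$, where $x=a\xi\le\max(a,\log n)$. The two tail probabilities of $Z$ exceed $\bar\Phi(x)$ by

$$av\,\phi(x)\Big[\pm(b+k\xi^2)+\frac V{2v}\xi+o(1+\xi^2)\Big].$$

Since $V\ge0$, the larger of the two main terms is also the larger in absolute value. By (16) and the choice of $b_0$, it is at most $\Psi m_*(\xi)+(C\delta+o(1))(1+\xi)$ for $\xi\in\mathcal J$. In case (ii), levels beyond $\log n$ are negligible by monotonicity.

The function $(1+\xi^2)/m_*(\xi)$ is bounded on $\mathcal J$. So the error of $T$ is at most $\varepsilon(\Psi+C\delta+o(1))$. As $\delta$ is arbitrary, the upper bound follows.

*Step 3. Random perturbations of $f_0$.* For the lower bound fix $\xi,\eta$ in the interior of $\mathcal J$, and $\delta>0$. Put $x=a\xi$, $y=a\eta$ and $u=\xi+\eta$. We make one construction for each sign $\pm$.

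Let $\psi(z,z')$ be real and smooth, with compact support in $\Omega_\pm\times\mathbb R^d$ and with $\int\psi(z,z')dz'=0$. Put $\Pi=|\widehat\psi|^2$, the transform being taken in the second variable. For $\alpha>0$ and independent symmetric signs $e_j$, define

$$G=\sum_{j\in\mathbb Z^d}e_jG_j,\qquad G_j(z)=h^s\alpha^{d/2}\psi(\alpha hj,\ z/h-\alpha j).$$

There are $O(h^{-d})$ nonzero terms. Their supports have bounded overlap and, for large $n$, lie in a fixed compact subset of $\Omega_\pm$. Hence, uniformly in the signs,

$$|G|\le Ch^sf_0,\qquad\int G=0,\qquad\int GF=o(h^s)\ \text{ for each continuous }F. \tag{19}$$

Let $\mathrm E_e$ denote averaging over the signs and $\mathrm E_0$ expectation under $f_0$. Define

$$b_\pm=\frac{\sqrt n}{2\sigma}\,\mathrm E_e\!\int|\gamma|G^2,\qquad U_\pm=\sum_{i<i'}\sum_j\frac{G_j}{f_0}(X_i)\frac{G_j}{f_0}(X_{i'}).$$

Note that $\mathrm E_0U_\pm^2=\binom n2\sum_{j,j'}(\int G_jG_{j'}/f_0)^2$. Convergence of Riemann sums and (13) give

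$$\mathrm E_e|G|_s^2\to\mathcal I[|\omega|^{2s}\Pi],\qquad\frac{b_\pm}{a\nu}\to\frac{\mathcal I[|\gamma|\Pi]}{2\sigma},$$

$$\frac{\mathrm E_0U_\pm^2}{a^2\nu}\to\frac12\int\frac{\alpha^d}{f_0^2(z)}\sum_j\Big(\int\psi(z,z')\psi(z,z'-\alpha j)\,dz'\Big)^2dz.$$

As $\alpha\to0$, the last expression tends to $\frac12\mathcal I[\Pi^2/f_0^2]$ by Plancherel's theorem.

If $D_\pm=0$, take $\psi=0$. Otherwise consider $\Pi_0=(u/\sigma)f_0^2(\gamma_\pm-\lambda|\omega|^{2s})_+$. The integral $\mathcal I[|\omega|^{2s}\Pi_0]$ is a positive multiple of $\lambda^{-1-\beta}$, so we can choose $\lambda$ to make it equal to $L_0$. By (14),

$$\frac{\mathcal I[|\gamma|\Pi_0]}{2\sigma}-\frac{\mathcal I[\Pi_0^2/f_0^2]}{4u}=\frac{L_0\lambda}{2\sigma}+\frac{uD_\pm\lambda^{-\beta}}{2\sigma^2}.$$

These three integrals of $\Pi_0$ can be approximated by those of an admissible $\Pi$. First approximate a multiple of $\sqrt{\Pi_0}$, with factor slightly below one, by a smooth function that is even in $\omega$ and has compact support in $\Omega_\pm\times(\mathbb R^d\setminus\{0\})$. Write this function as $|\omega|^2\widehat\psi_1$. Then cut $\psi_1$ off smoothly at a large value of $|z'|$, and let $\psi$ be the negative Laplacian of the result in $z'$.

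In view of (15), we can therefore fix $\psi$ and $\alpha$ for the two signs so that $\lim\mathrm E_e|G|_s^2<L_0$ and, for large $n$,

$$\sum_\pm\Big(b_\pm-\frac{\mathrm E_0U_\pm^2}{2(x+y)}\Big)\ge a\nu(Au^p-\delta). \tag{20}$$

Call the signs *good* if each of

$$|G|_s^2,\qquad h^{-2s}\int|\gamma|G^2,\qquad Y_G=\sqrt n\int G\ell_0$$

is within $1/\log n$ of its mean. By bounded overlap, $|\sum c_jG_j|_r^2\le Ch^{2s-2r+d}\sum c_j^2$ for each integer $r\ge0$. Hölder's inequality extends this to $r=s$. The first two variables are thus quadratic forms in $O(h^{-d})$ signs, with matrices of norm $O(h^d)$. Their variances are $O(h^d)$. The variance of $Y_G$ is $O(nh^{2s+d})=O(a/\sqrt n)$.

A polynomial $F$ of degree at most two in independent signs satisfies $\|F\|_r\le(r-1)\|F\|_2$ for $r\ge2$ (Bonami's inequality; see [15], Chapter 9). It follows that the signs are good with probability $1-O(n^{-1})$.

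Let $\theta=-x/\sqrt n$ for the minus sign and $\theta=y/\sqrt n$ for the plus sign. Define

$$f=(f_0+G)e^{\theta\ell_0-\mathcal K(\theta)},\qquad\mathcal K(\theta)=\log\int(f_0+G)e^{\theta\ell_0}. \tag{21}$$

For good signs and large $n$, this density belongs to $\mathcal U_n$. Indeed, $|f-f_0|\le C(|\theta|+h^s)f_0=o(n^{-1/4})f_0$. The bounded elements of the Sobolev space form a Banach algebra ([18], Lemma A.8), so (C) implies $|f-f_0-G|_s\to0$. Finally, $G\to0$ weakly in the Sobolev space, whence $|f|_s^2=|f_0|_s^2+|G|_s^2+o(1)<L$.

*Step 4. A testing inequality.* Let $S=n^{-1/2}\sum\ell_0(X_i)$, and define $\Lambda_\pm$ and $R_\pm$ by

$$\Lambda_\pm=\mathrm E_e\Big[1_{\rm good}\prod_i\Big(1+\frac G{f_0}(X_i)\Big)\Big]=1+U_\pm+R_\pm.$$

We first show that, under $f_0$,

$$\|U_\pm\|_*\le C\sqrt\varepsilon,\qquad\|U_\pm^2\|_*\le C\varepsilon,\qquad\|R_\pm\|_*\le C\varepsilon. \tag{22}$$

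Since $n^{3/2}h^{2s}/a=h^{-d}$, the variable $U_\pm/a$ is a statistic $Q$ whose kernel satisfies (6). So (8) gives the first two bounds.

For the third, let $\varsigma=\int GG'/f_0$, where $G'$ is an independent copy of $G$. Given $G'$, the variable $n\varsigma$ is a sum of independent signs whose squared coefficients total at most $Cn^2h^{4s+d}\le C\varepsilon$.

Omit the factor $1_{\rm good}$ for the moment. The part of degree $j$ of $\Lambda_\pm$ then has squared norm $\binom nj\mathrm E\varsigma^j$. It vanishes for odd $j$, and it is $U_\pm$ for $j=2$. Khintchine's inequality gives

$$\sum_{j\ge4}4^j\binom nj\mathrm E\varsigma^j\le\sum_{i\ge2}\frac{(C\varepsilon)^i}{i!}=O(\varepsilon^2).$$

The part removed by $1_{\rm good}$ has squared $*$-norm

$$\mathrm E[1_{\rm bad}1'_{\rm bad}(1+4\varsigma)^n]\le\Pr({\rm bad})(\mathrm Ee^{8n\varsigma})^{1/2}=O(n^{-1})=O(\varepsilon^2).$$

This proves (22).

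Put $\Theta=e^{-xS}\Lambda_--e^{yS}\Lambda_+$. We claim that for every estimate $T$,

$$\mathrm E_0[(1\{T>M\}-1\{S>0\})\Theta]\ge-\phi(0)\frac{\mathrm E_0U_+^2+\mathrm E_0U_-^2}{2(x+y)}-o(av). \tag{23}$$

The left side is at least $-\mathrm E_0[(\Theta)_+;S>0]-\mathrm E_0[(-\Theta)_+;S\le0]$. Fix $\delta'\in(0,1/4)$ and set

$$w=(1-2\delta')(x+y),\qquad Q=(U_+-U_-)/w,\qquad\bar R=|R_+|+|R_-|.$$

On $S>0$ we have $\Theta\le e^{-xS}(\Lambda_--\Lambda_+-(x+y)S\Lambda_+)$. Therefore

$$(\Theta)_+\le w(-S-Q)_++e^{-xS}(\bar R-\delta'(x+y)S)_++e^{-xS}|\Lambda_--\Lambda_+|\,1\{\Lambda_+<1-\delta'\}. \tag{24}$$

Summing (5) over intervals of length $1/x$ gives $\mathrm E_0[Y^2e^{-x|S|}]\le C\|Y\|_*^2/a$. The second term of (24) is at most

$$\bar R\,1\{S\le\sqrt v\}+C\bar R^2e^{-xS}/\sqrt\varepsilon.$$

In the third term, the indicator is at most $C(U_+^2+|R_+|)$. By (5), (22) and the Cauchy–Schwarz inequality, both terms have expectation $O(\varepsilon^{3/2}/a)=o(av)$ on $S>0$.

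The set $S\le0$ is treated in the same way, with main term $w(S+Q)_+$. With the convention $\operatorname{sgn}0=-1$, the two main terms together equal

$$\frac w2\{|S+Q|-|S|-Q\operatorname{sgn}S\}\le\frac w2\Big\{|S+Q|-|S|+\frac{|S-\delta'Q|-|S|}{\delta'}\Big\}, \tag{25}$$

where the inequality holds by convexity.

For fixed real $\lambda$, apply Theorem 2.2 to both tails of $S+\lambda Q$ and integrate over the levels from $0$ to $\log n$. The skewness terms cancel. The part beyond $\log n$ is negligible by the Cauchy–Schwarz inequality. Thus

$$\mathrm E_0|S+\lambda Q|=\phi(0)(2+\lambda^2\mathrm E_0Q^2)+o(v).$$

So the expectation of (25) is at most $\frac12w(1+\delta')\phi(0)\mathrm E_0Q^2+o(av)$. The kernels of $U_+$ and $U_-$ have disjoint supports, so these variables are orthogonal. Letting $\delta'\to0$ proves (23).

*Step 5. The lower bound.* Suppose that along a subsequence an estimate $T$ has error at most $\Psi'\varepsilon$ on $\mathcal U_n$. We bound the left side of (23) from above.

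Take $f$ from (21) with the minus sign and good signs $e_j$. Then $P_f(T>M)=P_f(Z>x_1)$, and $S>0$ exactly when the standardized version of $S$ under $f$ exceeds $x_2$, where

$$x_1=\frac{\sqrt n(M-M(f))}{2\sigma(f)},\qquad x_2=-\frac{\sqrt n\,\mathcal K'(\theta)}{\sqrt{\mathcal K''(\theta)}}.$$

Taylor's formula, (13) and (19) give

$$n\mathcal K(\theta)=\frac{x^2}2-xY_G+O(\varepsilon),\quad\sqrt n\mathcal K'(\theta)=Y_G-x+O(av),\quad\mathcal K''(\theta)=1+\theta\mu_3+o(v).$$

Hence $x_2=x-Y_G+O(av)=x+o(1)$ and, uniformly over good signs,

$$e^{n\mathcal K(\theta)}\phi(x_2)\to\phi(0). \tag{26}$$

We also have $f-f_0=\theta\ell_0f_0+G+O(\theta^2+|\theta|h^s)f_0$. Using (19) and $\gamma f_0=M+\sigma\ell_0$, we find

$$\begin{aligned}\sigma(f)/\sigma&=1+\theta(M/\sigma+3\mu_3/2)+o(v),\\ M(f)-M&=2\sigma\mathcal K'(\theta)+\int\gamma(f-f_0)^2\\&=2\sigma\mathcal K'(\theta)+\theta^2(M+\sigma\mu_3)+\int\gamma G^2+o(av/\sqrt n).\end{aligned}$$

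Since $\gamma<0$ on the support of $G$, it follows that

$$x_1=x_2+b_-+\frac{(M/\sigma+\mu_3)x^2}{2\sqrt n}+o(av).$$

The assumption on $T$, and Theorem 2.2 with $q=0$, give respectively

$$\begin{aligned}P_f(T>M)&\le\bar\Phi(x_1)+av\,\phi(x_1)\{\Psi'm_*(\xi)+o(1)\},\\ P_f(S>0)&=\bar\Phi(x_2)+\phi(x_2)\Big\{\frac{\mu_3(x^2-1)}{6\sqrt n}+o(av)\Big\}.\end{aligned}$$

As $a|x_1-x_2|=O(\varepsilon)\to0$, subtraction and (26) yield

$$e^{n\mathcal K(\theta)}\{P_f(T>M)-P_f(S>0)\}\le\phi(0)\Big\{av\Psi'm_*(\xi)-b_--\frac{\kappa x^2-\mu_3}{6\sqrt n}\Big\}+o(av).$$

For the plus sign, the same calculation applied to $-\gamma$ and $-T$ gives

$$e^{n\mathcal K(\theta)}\{P_f(T\le M)-P_f(S\le0)\}\le\phi(0)\Big\{av\Psi'm_*(\eta)-b_++\frac{\kappa y^2-\mu_3}{6\sqrt n}\Big\}+o(av).$$

Multiply each inequality by $1_{\rm good}$, average over the signs, and add. By (21), the resulting left side is exactly that of (23). Comparing with (23) and using (20), we obtain

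$$\Psi'\{m_*(\xi)+m_*(\eta)\}\ge N(\xi,\eta)-\delta.$$

Since $\delta$, $\xi$ and $\eta$ are arbitrary, $\Psi'\ge\Psi$. QED

*Remark 3.3.* Step 5 uses only upper bounds on the tails of $Z$. Theorem 3.1, and Theorem 3.2 below, therefore remain true if only the excess of a tail probability over $\bar\Phi(x)$ is counted. In this form they are bounds on the concentration of any estimate.

THEOREM 3.2. *Assume* (C), *and if $s>d/2$ assume also that $\kappa\ne0$. Let $a=a_n\ge1$. There are estimates $T$ with $\sup_{f\in\mathcal U_n}\Delta_a(T,f)\to0$ if and only if $a=o(n^\zeta)$.*

PROOF. Sufficiency follows from Theorem 2.3, since $\sigma(f)\to\sigma>0$ uniformly on $\mathcal U_n$.

Conversely, suppose that the maximal error $\Delta_n$ of some estimate tends to zero, while $a\ge cn^\zeta$ along a subsequence. Put $t_n=\max(\Delta_n^{1/4},1/\log n)$ and $a'=t_nn^\zeta$. Eventually $1\le a'\le a$ on the subsequence, and Theorem 3.1(i) applies to $a'$.

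The corresponding $\varepsilon$ is at least $t_n^3$. Every limit $\Psi$ in Step 1 is positive, because either $\kappa\ne0$, or $s\le d/2$ and then $\vartheta\ge1/2$. Hence $t_n^4\ge\Delta_n\ge ct_n^3$, which contradicts $t_n\to0$. QED

## 4. Concluding remarks

1. The weight $\gamma(z)=z$ in $J$ is unbounded, but a change of variable removes this difficulty. If $\tilde f$ is the density of $\operatorname{arsinh}X_1$, then

$$I=\int\operatorname{sech}(z)\,\tilde f^2(z)\,dz,\qquad J=\int\tanh(z)\,\tilde f^2(z)\,dz.$$

Our results thus apply to $I$ and $J$ when the hypotheses are placed on $\tilde f$. Heavy tails are allowed: the standard Cauchy law gives $\tilde f=\pi^{-1}\operatorname{sech}$. By (1), the weights $\tau\operatorname{sech}$ and $\tanh-\mu\operatorname{sech}$ give known values of $M$ at the true parameters. Inverting the limits of Remark 2.1 therefore gives confidence sets for $\tau$ and for $\mu$, with error probability $2\bar\Phi(x)(1+o(1))$ for $x=o(n^\zeta)$.

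2. Suppose, as in [1], that $d=1$ and $f$ has a bounded derivative of order $r\ge2$. Its $r$th difference with step $t$ has bounded $L^1$ norm and supremum norm $O(|t|^r)$, so its squared $L^2$ norm is $O(|t|^r)$. Thus $|f|_s<\infty$ for all $s<r/2$, and $f$ is bounded. For bounded weights with $\sigma(f)>0$, the smoothness assumed in [1] already gives the full zone $o(n^{1/6})$ for the estimate (2).

3. The estimate in Theorem 2.3 needs only $s$. The estimates attaining the constants of Theorem 3.1 are tuned to $f_0$, $L$ and $a$, as a local minimax statement permits. The lower bounds concern the nonparametric neighbourhoods $\mathcal U_n$ and the efficient normalization $2\sigma(f)$; we make no optimality claim for other normalizations. When $s>d/2$ and $\kappa=0$, the zone $o(n^{1/6})$ is attained, but we have not determined whether it can be widened.
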